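\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Talg}{\mathcal{T}_{\mathrm{alg}}}

\begin{document}
\title{Statistical curriculum learning: A short proof of the oracle risk bound for source elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Cohen, Meir and Weinberger, which bounds the loss and the risk of a multiple-round source elimination algorithm for Gaussian mean estimation. We derive both bounds from one inequality that holds on every run of the algorithm: the loss is at most a constant times the elimination threshold of any round, times the largest normalized sampling error. The risk bound then takes one tail integral. It needs no fourth moments, no Cauchy--Schwarz step and no sum over the candidate outputs. We obtain the original constants, remove the boundedness assumption on the parameters, and allow a wider range of confidence levels. The original statement needs three corrections to its definitions, and we show by examples that it is false without any one of them.
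\end{abstract}

\section{Introduction}

\emph{Curriculum learning} (CL) \cite{bengio} lets a learner decide which task to train on at each stage. In the statistical version of Xu and Tewari \cite{xu}, a budget of $N$ samples is divided adaptively between a \emph{target} model and $T$ \emph{source} models. The sources have less noise than the target, but each has an unknown bias. Related work is reviewed in Appendix~\ref{app:related}.

Cohen, Meir and Weinberger \cite{cmw} proposed an algorithm that repeatedly tests the sources against the target and discards those that appear distant. Their main guarantee \cite[Theorem 2]{cmw} compares it, in probability and in expectation, with an oracle that uses the least noisy source in a set determined by an \emph{elimination curve}. Most of their proof concerns the contribution to the risk of the event that some estimate is inaccurate. On that event they allow the output to be any of $T+1$ candidates. They bound the fourth moment of each, add these bounds, apply the Cauchy--Schwarz inequality, and tune the confidence level using an a priori bound on the parameters.

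This work can be avoided. Whether or not the estimates are accurate, a source that is selected \emph{has passed every test}. Its bias therefore exceeds the threshold of a test by no more than the noise in that test.

\paragraph{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of both bounds of \cite[Theorem 2]{cmw}, for the same algorithm and with the same constants. The simplification lies mainly in the risk bound. The inequality behind it also settles a case that the original proof omits, in which the oracle's source is eliminated.
\item We remove the assumption that the parameters are bounded. The confidence level can then be chosen so that the logarithmic factor in the risk depends on neither the budget nor the dimension.
\item We correct the statement, which is false as printed. In two places the elimination curve must be made to agree with the algorithm's threshold, and a maximum in the confidence level must be a minimum. We give a counterexample for each.
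\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:alg} recalls the algorithm, states the guarantee (Theorem~\ref{thm:main}) and relates it to the original statement. Section~\ref{sec:future} lists open questions. The entire proof is in Appendices~\ref{app:tail} and~\ref{app:proof}.

\section{Problem setting}\label{sec:setting}

\paragraph{The mean estimation problem}
Write $[T]:=\{1,\ldots,T\}$, $a\vee b:=\max\{a,b\}$ and $a\wedge b:=\min\{a,b\}$. Model $0$ is the target, and the models $t\in[T]$ are the sources. A sample from model $t$ has law
\[
\mathcal{N}(\theta_t,\sigma_t^2\overline{\Sigma}_t),\qquad \theta_t\in\mathbb{R}^d,\quad \Tr[\overline{\Sigma}_t]=d,\quad 0<\sigma_t\le\sigma_0 .
\]
The variances $\sigma_t^2$ are known. The \emph{loss} of an estimate $\hat\theta$ is $\|\hat\theta-\theta_0\|^2$, and its \emph{risk} is the expected loss. Let
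\[
Q_t:=\|\theta_t-\theta_0\|,\qquad \rho:=\min_{t\in[T]}\sigma_t^2/\sigma_0^2 .
\]
Each occurrence of $\bar\theta_t(m)$ denotes the mean of $m$ fresh samples from model $t$. As in \cite{cmw}, sample sizes are not rounded, so that given the past, $\bar\theta_t(m)$ has law $\mathcal{N}(\theta_t,\sigma_t^2\overline{\Sigma}_t/m)$.

\paragraph{The oracle benchmark}
For a nonempty $S\subseteq[T]$, consider the members of $S$ with the smallest variance, and let $\bar t(S)$ be one of them with the largest $Q_t$. Set $\bar t(\emptyset):=0$. The risk of spending the whole budget on this model is
\[
R(S):=\frac{d\sigma_{\bar t(S)}^2}{N}+Q_{\bar t(S)}^2 .
\]
The \emph{weak oracle} of \cite{cmw} corresponds to $S=\{t\in[T]\colon Q_t^2\le\kappa d\sigma_0^2/N\}$.

\section{The elimination algorithm and its risk upper bound}\label{sec:alg}

\paragraph{Description of the algorithm}
Fix a number of rounds $\bar r\ge1$, a confidence level $\delta\in(0,1)$ and a constant $c\ge2$. For $S\subseteq[T]$, put
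\begin{equation}\label{eq:par}
\bar N:=\frac{N}{\bar r+2},\quad M:=T\bar r+2,\quad g:=c\log\frac{eM}{\delta},\quad
\lambda^2(S):=\frac{gd}{\bar N}\Big(\sigma_0^2\vee\sum_{t\in S}\sigma_t^2\Big).
\end{equation}
Here $g$ is the quantity $g(\bar\delta)$ of \cite{cmw}, and $c\ge2$ covers every admissible value of their concentration constant (Appendix~\ref{app:comments}). Algorithm~\ref{alg} is \cite[Algorithm 1]{cmw} in this notation. Ties in its final choice may be broken arbitrarily.

\begin{algorithm}[ht]
\DontPrintSemicolon
$\tilde\theta_0\leftarrow\bar\theta_0(\bar N)$ and $\cT_0\leftarrow[T]$\;
\For{$r=1,\ldots,\bar r$}{
$\tilde\theta_{t,r}\leftarrow\bar\theta_t\big(\bar N\sigma_t^2/\sum_{j\in\cT_{r-1}}\sigma_j^2\big)$ for each $t\in\cT_{r-1}$\;
$\cT_r\leftarrow\{t\in\cT_{r-1}\colon\|\tilde\theta_{t,r}-\tilde\theta_0\|^2<10\lambda^2(\cT_{r-1})\}$ and $\Talg\leftarrow\cT_r$\;
Leave the loop if $\sum_{t\in\cT_{r-1}}\sigma_t^2\le\sigma_0^2$, or $\cT_r=\cT_{r-1}$, or $\cT_r=\emptyset$\;
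}
Let $s$ minimize $\sigma_t^2$ over $t\in\Talg$, with $s=0$ if $\Talg=\emptyset$\;
Output $\hat\theta\leftarrow\bar\theta_s(\bar N)$\;
\caption{Source elimination (Cohen, Meir and Weinberger)}\label{alg}
\end{algorithm}

\paragraph{Elimination dynamics}
Fix $0<\nu\le(\sqrt{10}+2)^{-2}$, for instance $\nu=1/27$, and define
\[
F(S):=\big\{t\in[T]\colon Q_t^2\le\lambda^2(S)/\nu\big\},\qquad \cD:=F^{\bar r}([T]),
\]
where $F^{j}$ is the $j$th iterate of $F$. The map $F$ preserves inclusion, and $\cD$ is deterministic. If the sources are numbered so that $Q_1\le\cdots\le Q_T$, then $\beta_\delta(k/T):=|F([k])|/T$ is the \emph{elimination curve}, and $\cD=[T\beta_\delta^{(\bar r)}(1)]$.

\begin{thm}\label{thm:main}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies $\Talg\subseteq\cD$ and
\begin{equation}\label{eq:loss}
\|\hat\theta-\theta_0\|^2\le2(\bar r+2)\,g\cdot R(S)
\end{equation}
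for all $S$ with $\Talg\subseteq S\subseteq[T]$. In particular, \eqref{eq:loss} holds for $S=\cD$ and for $S=\Talg$. If $\delta\le\rho/(16T)$, then also
\begin{equation}\label{eq:risk}
\E\big[\|\hat\theta-\theta_0\|^2\big]\le8c(\bar r+2)\log\Big(\frac{T\bar r+2}{\delta}\Big)\cdot R(\cD).
\end{equation}
\end{thm}

When the iteration reaches $F(\emptyset)$, the set $\cD$ is the weak-oracle set with $\kappa=(\bar r+2)g/\nu$. For $\delta=\rho/(16T)$, the factor in front of $R(\cD)$ in \eqref{eq:risk} is $O(\bar r\log(M/\rho))$.

\paragraph{Relation to the original statement}
Inequality \eqref{eq:loss} with $S=\cD$ and inequality \eqref{eq:risk} are the two conclusions of \cite[Theorem 2]{cmw}. The second is stated there under the assumption $\max_tQ_t\le2C_\theta$, and for the single value
\begin{equation}\label{eq:dstar}
\delta_*=\left[\frac{1}{2(T+1)}\left(\rho\vee\frac{\rho\, d\sigma_0^2}{8NC_\theta^2}\right)\right]^2 .
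\end{equation}
The three corrections are as follows.
\begin{enumerate}
\item[(i)] The printed curve is normalized by $N$. It must use $\bar N$, the budget of one round.
\item[(ii)] The printed curve switches between $\sum_{t\le k}\sigma_t^2$ and $\sigma_0^2$ at a value of $k$ computed from the average variance of all the sources. It must use the larger of the two terms, as the algorithm does. This changes nothing if the source variances are equal.
\item[(iii)] The $\vee$ in \eqref{eq:dstar} must be $\wedge$.
\end{enumerate}
After (iii), $\delta_*\le\rho^2/(4(T+1)^2)\le\rho/(16T)$, so Theorem~\ref{thm:main} applies to $\delta_*$. By the same inequalities it also applies to \eqref{eq:dstar} as printed whenever $d\sigma_0^2/N\le8C_\theta^2$. Appendix~\ref{app:comments} shows that none of the corrections can be dropped in general.

\paragraph{Proof outline}
Let $U\ge1$ be the factor by which the squared sampling errors exceed their nominal bounds. Since a selected source has passed every test, the loss is at most $38U\lambda^2(\cT_{r-1})$ for \emph{every} executed round $r$. We use this twice. If $U=1$ and the oracle's source is eliminated, we take the round that eliminated it, in which $\lambda$ is smaller than the bias of that source. If $U>1$, we take the first round, in which $\lambda$ is deterministic, and integrate the tail of $U$.

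\section{Future research}\label{sec:future}

The factor $\bar r+2$ comes from drawing new samples in every round, and we do not know how far it can be reduced by reusing them. Another question is whether the boundedness assumption can also be removed for unknown variances, where the threshold of the first round is random.

\appendix

\paragraph{Organization of the appendix}
Appendix~\ref{app:related} covers earlier work. Appendix~\ref{app:tail} proves a standard Gaussian tail bound, and Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}. Appendix~\ref{app:comments} discusses the original statement and is not used in the proof.

\section{Related work}\label{app:related}

Xu and Tewari \cite{xu} studied CL in multitask linear regression, with and without an oracle. The algorithm, the benchmark, the elimination curve and the form of the two bounds considered here are due to Cohen, Meir and Weinberger \cite{cmw}, whose proof is the only earlier one we know. We keep two of its ingredients: the union bound over the empirical means, and the triangle inequality that underlies their source elimination lemma. Chakraborty and Maity \cite{cm} recently studied the cost of not knowing the source biases. Their sample sizes are fixed in advance, whereas here they are chosen adaptively.

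Controlling a selected estimator through the largest stochastic error in the family is a familiar step in the work of Goldenshluger and Lepski \cite{gl09,gl11}. The remark that a rejected candidate must have a large bias is also standard in that literature, and it is used for a single source in \cite[Theorem 1]{cmw}. Our contribution is to apply these ideas to multiple-round elimination through the one inequality \eqref{eq:key}. Tail bounds such as Lemma~\ref{lem:tail} are well known, see e.g.\ \cite{hkz}. Deriving them with a hinge function in place of an exponential is a classical device, see e.g.\ \cite{bentkus}.

\section{A tail bound for the empirical mean}\label{app:tail}

\begin{lem}\label{lem:tail}
Given the past, $X:=m\|\bar\theta_t(m)-\theta_t\|^2/(d\sigma_t^2)$ satisfies $\PP[X>x]\le e^{1-x/2}$ for all $x\ge0$.
\end{lem}
\begin{proof}
We may assume $x\ge2$. Diagonalizing $\overline{\Sigma}_t$ shows that $X$ is a convex combination of squares of standard normal variables. A standard normal $Z$ satisfies $\PP[Z^2>y]\le e^{-y/2}$ for $y\ge0$. The inequalities of Markov and Jensen thus give
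\[
\PP[X>x]\le\tfrac12\E(X-x+2)_+\le\tfrac12\E(Z^2-x+2)_+\le\tfrac12\int_{x-2}^\infty e^{-y/2}\,\mathrm{d}y=e^{1-x/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\begin{proof}
Let $U$ be the smallest number in $[1,\infty)$ such that every mean computed by the algorithm satisfies $\|\bar\theta_t(m)-\theta_t\|^2\le Ugd\sigma_t^2/m$. There are at most $M$ such means, and the model and sample size of each are determined by its past. Since $c\ge2$ and $g/c\ge\log(3e)>2$, Lemma~\ref{lem:tail} and the union bound give
\begin{equation}\label{eq:U}
\PP[U>u]\le Me^{1-ug/c}=\delta e^{-(u-1)g/c}\le\delta e^{-2(u-1)},\qquad u\ge1 .
\end{equation}
In particular, $U=1$ with probability at least $1-\delta$.

\medskip\noindent\emph{An inequality for every run.}
Let $r$ be any executed round, and let $\lambda_r:=\lambda(\cT_{r-1})$. By \eqref{eq:par} and $\sigma_s\le\sigma_0$, each of $\tilde\theta_0-\theta_0$, $\tilde\theta_{t,r}-\theta_t$ and $\hat\theta-\theta_s$ has norm at most $\sqrt U\lambda_r$. Hence
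\begin{equation}\label{eq:test}
\big|\,\|\tilde\theta_{t,r}-\tilde\theta_0\|-Q_t\,\big|\le2\sqrt U\lambda_r,\qquad t\in\cT_{r-1},
\end{equation}
and so every $t\in\cT_r$ has $Q_t\le(\sqrt{10}+2)\sqrt U\lambda_r$. As $s\in\cT_r\cup\{0\}$,
\begin{equation}\label{eq:key}
\|\hat\theta-\theta_0\|^2\le\big(Q_s+\sqrt U\lambda_r\big)^2\le(\sqrt{10}+3)^2U\lambda_r^2\le38\,U\lambda_r^2 .
\end{equation}

\medskip\noindent\emph{The retained set.}
Suppose $U=1$. We have just seen that $\cT_r\subseteq F(\cT_{r-1})$, so $\cT_k\subseteq F^k([T])$ for the last executed round $k$. This gives $\Talg\subseteq\cD$ if $k=\bar r$, and the case $\cT_k=\emptyset$ is trivial. Under either of the other two stopping conditions, $\lambda(\cT_k)=\lambda(\cT_{k-1})$. Then $\cT_k\subseteq F(\cT_k)$, and iterating gives $\cT_k\subseteq F^{\bar r-k}(\cT_k)\subseteq\cD$.

\medskip\noindent\emph{The loss.}
Still suppose $U=1$. Let $S\supseteq\Talg$, $b:=\bar t(S)$ and $K:=2(\bar r+2)g$. If $b\in\Talg$ or $S=\emptyset$, the definition of $\bar t$ gives $\sigma_s=\sigma_b$ and $Q_s\le Q_b$, so
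\[
\|\hat\theta-\theta_0\|^2\le2Q_b^2+2gd\sigma_b^2/\bar N\le K R(S).
\]
Otherwise $b$ was eliminated in some round $r$, and \eqref{eq:test} gives $Q_b^2\ge(\sqrt{10}-2)^2\lambda_r^2\ge\frac43\lambda_r^2$. If $T=1$, then $s=0$ and the loss is at most $\lambda_r^2\le Q_b^2$. If $T\ge2$, then $K\ge12\log(4e)>28.5$, and \eqref{eq:key} bounds the loss by $28.5\,Q_b^2\le KR(S)$. This proves \eqref{eq:loss}.

\medskip\noindent\emph{The risk.}
By \eqref{eq:U}, $\E[U\I\{U>1\}]=\PP[U>1]+\int_1^\infty\PP[U>u]\,\mathrm{d}u\le\frac32\delta$. Use \eqref{eq:loss} with $S=\cD$ when $U=1$, and \eqref{eq:key} with $r=1$ when $U>1$. Since $\lambda_1$ is deterministic,
\[
\E\big[\|\hat\theta-\theta_0\|^2\big]\le KR(\cD)+57\,\delta\lambda_1^2 .
\]
Now let $\delta\le\rho/(16T)$. From $\lambda_1^2\le KTd\sigma_0^2/(2N)$ and $R(\cD)\ge\rho d\sigma_0^2/N$ we get $\delta\lambda_1^2\le KR(\cD)/32$, so the risk is at most $3KR(\cD)=6(\bar r+2)gR(\cD)$. Finally, $M/\delta\ge48>e^3$ implies $g\le\frac43c\log(M/\delta)$, which gives \eqref{eq:risk}.
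\end{proof}

\section{Comments on Cohen, Meir and Weinberger}\label{app:comments}

All comments and numbering refer to the arXiv version of \cite{cmw}.

\subsection{The constants and the retained set}

\paragraph{The constants}
In \cite[Lemma 1]{cmw}, $c$ is an unspecified constant for which Lemma~\ref{lem:tail} holds with $e^{1-x/c}$ on the right. Taking $d=1$ and using $\log\PP[Z^2>x]\sim-x/2$ shows that any such constant is at least $2$. In particular $g\vee1=g$. In \cite[Lemma 3]{cmw}, $\nu$ is a constant for which two errors of norm at most $\lambda$ and an observed distance below $\sqrt{10}\lambda$ force $Q_t^2\le\lambda^2/\nu$. Collinear points show that this requires $\nu\le(\sqrt{10}+2)^{-2}$. Our conditions on $c$ and $\nu$ therefore lose nothing.

Our proof of \eqref{eq:loss} also applies to other estimators and other values of $g$, provided that $\PP[U=1]\ge1-\delta$. It gives the factor $2(\bar r+2)(g\vee1)$ for $S=\Talg$, and the larger of this factor and $28.5$ for general $S$.

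\paragraph{The retained set}
In \cite{cmw}, one symbol denotes both the random set $\Talg$ and the set predicted by the curve, and the proof treats the two as equal with high probability. Only an inclusion can be expected. For example, let $d=1$ and $\bar r=1$. A source with $Q_t=\sqrt{10}\lambda_1$ is eliminated with probability between $\frac12$ and $\frac12+\frac1{20g}$, by symmetry and Chebyshev's inequality. This is why our proof allows for the elimination of $b$.

Both meanings of the symbol are covered by \eqref{eq:loss}. For the risk, the deterministic meaning is \eqref{eq:risk}. The random meaning is immediate for every $\delta$, because the last batch of samples is fresh:
\[
\E\big[\|\hat\theta-\theta_0\|^2\big]=\E\big[Q_s^2+d\sigma_s^2/\bar N\big]\le(\bar r+2)\,\E[R(\Talg)].
\]

\subsection{Necessity of the corrections}

Let $k_0:=\lceil T\sigma_0^2/\sum_{t\in[T]}\sigma_t^2\rceil$. At the point $k/T$, the printed curve counts the sources whose $Q_t^2$ is at most
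\begin{equation}\label{eq:printed}
\frac{gd}{\nu N}\sum_{t=1}^k\sigma_t^2\quad\text{if }k>k_0,\qquad\qquad\frac{gd}{\nu N}\,\sigma_0^2\quad\text{if }k<k_0,
\end{equation}
where $\nu\in[1/27,1)$. Each example below omits one correction and remains valid when the other two are made.

In the first two examples, $d=1$, $\theta_0=0$, $\sigma_0=1$, $\delta=1/4$, $\varepsilon:=1/400$ and $q:=\sqrt{g/\bar N}$. The budget $N$ is arbitrary, so it can be chosen to make all sample sizes integers. Source $1$ has mean $0$ and variance $2\varepsilon$, and the least noisy sources have mean $q$ and variance $\varepsilon$. When $U=1$, the latter are never eliminated, because \eqref{eq:test} bounds their observed distances by $3\lambda_r$. With probability at least $3/4$, one of them is therefore selected, and
\[
\|\hat\theta-\theta_0\|^2\ge(1-\sqrt\varepsilon)^2q^2>4\varepsilon q^2=2(\bar r+2)g\,R(\{1\}).
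\]
So the claimed high probability bound fails whenever the curve predicts the set $\{1\}$.

\begin{example}[Without correction (i)]
Take $T=2$, $\bar r=26$, source means $(0,q)$ and source variances $(2\varepsilon,\varepsilon)$. Then $k_0>2$, and \eqref{eq:printed} always equals $g/(\nu N)=q^2/(28\nu)<q^2$. The predicted set is $\{1\}$.
\end{example}

\begin{example}[Without correction (ii)]
Replace $N$ by $\bar N$ in \eqref{eq:printed}, and take $T=7$ and $\bar r=2$. The first three sources have means $(0,q,q)$ and variances $(2\varepsilon,\varepsilon,\varepsilon)$. The other four have mean $11q$ and variance $0.9$. Then $k_0=\lceil7/3.61\rceil=2$. At $k=7$ the threshold is $3.61q^2/\nu\in(q^2,121q^2)$, which leaves three sources. At $k=3$ it is $0.01q^2/\nu<q^2$. The predicted set is again $\{1\}$.
\end{example}

\begin{example}[Without correction (iii)]
Take $d=1$, $T=2$, $\bar r=1$, $N=6$, all means equal to $0$, and $\sigma_1=\sigma_2=C_\theta=1$. For $\sigma_0^2\ge48$, formula \eqref{eq:dstar} gives $\delta_*=288^{-2}$. Also $R(\cD)=1/6$, so neither $g$ nor the claimed risk bound depends on $\sigma_0$. As $\sigma_0\to\infty$, the probability that both sources are eliminated tends to $\PP[Z^2\ge10g]>0$. Conditionally on this event the expected loss is $\sigma_0^2/2$. Hence the risk tends to infinity.
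\end{example}

\end{document}
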